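# ON THE TRUE COST OF OPTIMAL ROUTE CHOICE STRATEGIES IN TRANSIT NETWORKS WITH POISSON DISPATCHING

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal strategy model of Spiess draws a new waiting time at every stop, although the same vehicles serve successive stops. We compare the model with an uncongested network of moving vehicles. The lines are dispatched by independent Poisson processes, and the traveler may use everything he has seen at the stops of his trip. Let $u$ be the travel time predicted by the model, $S$ the true expected time of its optimal strategy, and $V$ the least true expected time of any policy. If no vehicle takes more than $\kappa$ times the shortest waiting-free travel time between two of its stops, then

$$\frac{u}{2-1/\kappa}\le V\le S\le \kappa u .$$

Hence the model is exact for $\kappa=1$, and its strategy is always within a factor $2\kappa-1$ of the true optimum. All three constants are best possible. With fixed running times, $n$ nodes and no limit on $\kappa$, the ratio $S/V$ can be of order $n$. Adding deadlines to the strategy then gives an expected time of at most $(\ln n+\ln\ln n+5)u$, and even a traveler who knows the timetable cannot improve the leading term. Computing $V$ is NP-hard under any bound on $\kappa$ that exceeds 1. With regular headways of unknown phase in place of Poisson dispatching, it is NP-hard even to approximate $V$ within $n^{1/2-\eta}$, for any $\eta>0$.

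## Résumé

Nous comparons le modèle des stratégies optimales de Spiess à un réseau non congestionné où les mêmes véhicules, aux départs poissonniens, desservent les arrêts successifs, et où le voyageur se souvient de ce qu'il a vu aux arrêts. Si aucun véhicule ne met plus de $\kappa$ fois le temps minimal sans attente entre deux de ses arrêts, la stratégie du modèle est optimale à un facteur $2\kappa-1$ près. Ce facteur est le meilleur possible. Pour des temps de parcours fixes, l'ajout d'échéances donne un facteur logarithmique sur tout réseau. Le calcul exact de l'optimum est NP-difficile.

## 1. Introduction

This paper determines how far the optimal strategy model of transit route choice can be from the truth when vehicles move along their lines. The model is due to Spiess [14]; see also Spiess and Florian [15] and Nguyen and Pallottino [11]. Two simplifications make it tractable. First, the traveler uses no information except the line of the vehicle that comes next. Section 2 of [14] states this restriction, and names elapsed time and vehicles seen earlier among the things it excludes. Second, each wait is a new random draw. This simplification is implicit, and it fails in general even for Poisson service, because the waits for one line at two stops are produced by the same vehicles.

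Much work has relaxed the first simplification within a stop. Following the common lines problem of Chriqui and Robillard [4], Marguier and Ceder [10] studied when to let a slow bus pass. Datar and Ranade [5] gave network algorithms for independent exponential waits, and Boyan and Mitzenmacher [2] extended them to waits with increasing failure rate. Gentile, Nguyen and Pallottino [6] and Chen and Nie [3] treated displays at stops, and Liu, Blandin and Samaranayake [9] treated on-time arrival. These network algorithms retain the second simplification. The stochastic temporal graphs of Akrida et al. [1] have memory, but their links are independent of each other. Hickman and Bernstein [7] model boarding decisions under stochastic, time-dependent service. For general dependent link costs, adaptive routing is NP-hard (Polychronopoulos and Tsitsiklis [12]).

We know of no earlier bound on the error that the two simplifications cause. For uncongested networks with Poisson dispatching we give the exact worst case in both directions, in terms of one parameter that measures overtaking. For fixed running times we also obtain a polynomial-time policy that is within a factor $O(\log n)$ of the best history-dependent policy on every network.

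Section 2 illustrates the problem. Section 3 defines the model with moving vehicles and bounds what memory can save. Section 4 bounds the true cost of the strategy of [14] and shows that both bounds are sharp. Section 5 gives the algorithm for networks with unlimited overtaking. Section 6 contains the hardness results, and Section 7 concludes.

## 2. Strategies and Moving Vehicles

Consider a trip from A to B. A local line runs from A to Y in 15 minutes and on to B in 10 minutes. An express runs from A to Y in 5 minutes and ends there. Both lines have Poisson departures with a mean headway of 10 minutes.

In the model, a traveler who boards either line at A needs 25 more minutes. He takes the first vehicle, and the predicted time is 30 minutes.

Now let the vehicles move, and let $X$ be the wait for the express. The locals that can be caught at all are those that leave A after time $\min(0,X-10)$. Even with the whole timetable in hand, the traveler therefore needs on average

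$$E\min(0,X-10)+10+25=25+10(1-e^{-1})\approx 31.3\text{ minutes.}$$

The predicted time cannot be attained. The traveler who overtakes the local must wait at Y through a gap in its service that he has already waited through at A. The model counts that gap as a second chance.

Overtaking also has an opposite effect. A traveler who sees a slow vehicle may let it go, wait a while for something better, and catch up with it later. The model ignores this option, so its error can have either sign.

## 3. The Model

The network has $n$ nodes, a set of walk links with times $t_{ij}>0$, and a set of lines. A line $l$ is a sequence of distinct nodes, with a frequency $f_l>0$ and a positive nominal time on each segment. Let $t_l(i,j)$ be its nominal time from $i$ to a later stop $j$. The traveler starts at node $o$ at time 0. His destination $r$ can be reached from every node. Vehicles have unlimited capacity, and boarding takes no time.

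**The labels.** For a vector $(u_i)$ with $u_r=0$, put

$$c_l(i)=\min_{j\text{ after }i\text{ on }l}\big(t_l(i,j)+u_j\big),\qquad m_l(i)=\big(u_i-c_l(i)\big)^+, \tag{1}$$

with $m_l(i)=0$ if $l$ does not leave $i$. Sections 4 and 5 of [14] compute the expected travel times $u_i$ of the model with exponential waits. They satisfy

$$u_i\le t_{ij}+u_j\ \text{ for each walk link }(i,j),\qquad \sum_l f_l\,m_l(i)\le 1, \tag{2}$$

and at every $i\ne r$ at least one of these inequalities is tight. The $m_l(i)$ are the dual variables of [14]. We write $u=u_o$.

Any vector $y$ with $y_r=0$ that satisfies (2) has $y_i\le u_i$ for all $i$. Otherwise take, among the nodes that maximize $y_i-u_i$, one with the least $u_i$. The inequality that is tight there for the labels is violated by $y$. In particular, (2) and tightness determine the labels.

A *model strategy* is an optimal strategy in the sense of [14]. At each $i\neq r$ it prescribes one of two actions:

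- Take a walk link that is tight in (2).
- If the sum in (2) is tight, board the first attractive vehicle that calls strictly after one's arrival, and ride to a stop that attains the minimum in (1). The attractive lines include all those with $c_l(i)<u_i$ and none with $c_l(i)>u_i$.

Labels decrease strictly along such a trip.

**The vehicles.** Unless stated otherwise, the lines are dispatched by independent Poisson processes of rates $f_l$ on the whole time axis. Each vehicle independently draws its vector of segment times from a distribution that depends only on its line. No segment takes less than its nominal time. We speak of *fixed running times* if every segment takes exactly its nominal time. The calls of line $l$ at any one stop form a Poisson process of rate $f_l$, as [14] assumes.

Let $d(i,j)$ be the shortest nominal time from $i$ to $j$ over walk links and segments, with no waiting. The *stretch* $\kappa\ge1$ is the least number such that every vehicle takes at most $\kappa\,d(i,j)$ from any of its stops $i$ to any later stop $j$. We assume that it is finite. If $\kappa=1$, no vehicle can be overtaken.

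**The policies.** The traveler sees every vehicle that calls at a node while he is there. A trip is a sequence of steps of three kinds:

- walking along a link;
- riding one segment on a vehicle that is now calling;
- waiting until a chosen time or the next call, whichever comes first.

A *policy* chooses each step as a measurable, possibly randomized, function of the whole history. We even let the history contain the future running times of the vehicles seen, although the policies we construct do not need this information. Let $T$ be the arrival time at $r$, with $T=\infty$ if $r$ is not reached in finitely many steps. Put

$$V=\inf_{\text{policies}}E\,T,\qquad S=E\,T\ \text{ under a given model strategy.}$$

A possible vehicle is a line, a dispatch time and a vector of segment times. Call it *exposed* if the traveler would have seen it by now, had it been dispatched.

**Proposition 1:** *After any number of steps, and given the history, the unexposed vehicles form a Poisson process with their original intensity. In a waiting step of duration $\zeta$, the conditional expected number of vehicles of line $l$ seen for the first time is at most $f_l\,E\zeta$. Almost surely no vehicle is first seen outside a waiting step.*

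**Proof:** The vehicles form a marked Poisson process. We use induction on the steps, conditioning on the history and on the step chosen.

A walk or a ride ends at a known node and time, so it exposes only a null set. For a wait at $i$, split the unexposed vehicles into those that call at $i$ in the future and the others. These two parts are independent. Ordered by call time, the first part is a marked Poisson process in which line $l$ has rate at most $f_l$. The step reveals this process up to a stopping time. The strong Markov property gives the first claim, and optional stopping gives the bound. □

**Proposition 2:** *Every policy satisfies $u\le(2-1/\kappa)\,E\,T$.*

**Proof:** Assume $ET<\infty$ and put $\alpha=1-1/\kappa$. When a vehicle of line $l$ is first seen, at stop $i$, give the traveler a credit $m_l(i)$, whether or not he boards. Let $G(t)$ be his total credit at time $t$. Let $R(t)$ be the total nominal time of the walks and segments he has completed. The function

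$$\Phi(t)=G(t)+\alpha t+R(t)$$

is nondecreasing. We claim that whenever he is at a node $j$ at time $t$,

$$u-u_j\le\Phi(t). \tag{3}$$

This holds at the start and is preserved by waiting. By (2), it is also preserved by walking.

Suppose he reaches $j$ at time $t$ on a vehicle of line $l$ that he first saw at stop $i$ at time $t_0$. Then $j$ comes after $i$ on $l$. Since (3) held at $i$ before the credit was given,

$$u-u_i+m_l(i)\le\Phi(t_0).$$

By (1), $u_i-u_j\le m_l(i)+t_l(i,j)$. Both the vehicle and the traveler have gone from $i$ to $j$ since time $t_0$, perhaps by different routes. Hence $t-t_0\ge t_l(i,j)$ and $R(t)-R(t_0)\ge d(i,j)\ge t_l(i,j)/\kappa$, so that

$$\Phi(t)-\Phi(t_0)\ge t_l(i,j).$$

These three inequalities give (3).

Let $W$ be the total waiting time. Proposition 1 and (2) give $E\,G(T)\le EW$. Apply (3) at $r$ and use $W+R(T)\le T$. This yields $u\le(1+\alpha)ET$. □

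Charging the cost of search to the excess over a reservation value is a device from optimal search and prophet inequalities; see Weitzman [17], Samuel-Cahn [13], and Kleinberg, Waggoner and Weyl [8]. Here the options move while the search goes on, and the terms $\alpha t+R(t)$ account for their motion.

## 4. Special Case of Limited Overtaking

We now bound the opposite error. The result holds for every $\kappa$ and is most informative when $\kappa$ is small.

**Proposition 3:** *Every model strategy satisfies $S\le\kappa u$.*

**Proof:** At times when the traveler is at a node, let $\rho(t)=t-\kappa R(t)$, and let $\rho^*(t)$ be the largest value of $\rho$ so far. A walk or a ride does not increase $\rho$. Waiting increases it at rate 1.

Suppose a wait begins at stop $j$ at time $t$, and put $s=\rho^*(t)-\rho(t)$. Consider an exposed vehicle that calls at $j$ at a time $t''>t$. It was exposed at an earlier stop $i$ of its line, at a time $t'\le t$ when the traveler was at $i$. Therefore

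$$t''-t'\le\kappa\, d(i,j)\le\kappa\big(R(t)-R(t')\big),$$

which gives $t''\le\rho(t')+\kappa R(t)\le t+s$. Thus every possible vehicle that calls at $j$ after $t+s$ is unexposed. It is still unexposed at time $t+s$ if the traveler is still waiting then.

Let $\zeta$ be the whole duration of the wait, and let $F$ be the combined frequency of the attractive lines. Given $\zeta>s$, Proposition 1 shows that $\zeta-s$ has mean $1/F$ and that line $l$ is boarded with probability $f_l/F$. The value $m_l(j)$ of the boarded line then has mean

$$\sum_l f_l\,m_l(j)/F=1/F.$$

If $\zeta\le s$, this value is still nonnegative. So its expectation is at least that of $(\zeta-s)^+$, which is the increase of $\rho^*$ during the wait.

Let $G'$ be the sum of the values $m_l(j)$ over all boardings. Summing over the fewer than $n$ waits gives

$$E\big[T-\kappa R(T)\big]\le E\rho^*(T)\le EG'.$$

Each walk of the strategy lowers the label by its time. Each ride lowers it by its nominal time plus $m_l(j)$. Hence $u=R(T)+G'$ on every trip, and

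$$S\le u+(\kappa-1)\,E R(T)\le\kappa u.\qquad\square$$

**Proposition 4:** *With Poisson dispatching and stretch $\kappa$,*

$$\frac{u}{2-1/\kappa}\le V\le S\le\kappa u,\qquad\text{and hence}\qquad S\le(2\kappa-1)V. \tag{4}$$

*If $\kappa=1$, every model strategy is optimal among all policies, and the expected times and link volumes that the model assigns to it are exact.*

**Proof:** The inequalities follow from Propositions 2 and 3. If $\kappa=1$, running times are fixed and $\rho$ never decreases, so $s=0$ at every wait. Given the past, each wait and each boarded line then have the law assumed in the model. □

**Proposition 5:** *For every $\kappa>1$, none of the constants $\kappa$, $2-1/\kappa$ and $2\kappa-1$ in (4) can be improved, even with fixed running times. The constant $\kappa$ is needed even for a traveler who knows the whole timetable.*

**Proof:** *Network A.* One line of frequency $f$ visits $o=a_1,b_1,a_2,b_2,\dots,a_N,b_N=r$, where $N\ge 2$. The segments $(a_k,b_k)$ take time $\varepsilon$. The segments $(b_k,a_{k+1})$ take time $w+\Delta$, and each has a parallel walk link of time $w$. The stretch is $1+\Delta/w$, and (2) gives

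$$u\le N(1/f+\varepsilon+w). \tag{5}$$

Every trip rides each segment $(a_k,b_k)$. Let $s_k$ be the dispatch time of the vehicle used there. Then $s_1\ge0$ and $s_{k+1}\ge s_k-\Delta$.

Put $y_0=0$, and let $y_1>y_2>\cdots$ be the negative dispatch times. Let $q$ be the first index with $y_q-y_{q+1}>\Delta$. The traveler can never cross this gap, so $s_N\ge y_q$. As for a pedestrian who awaits a gap in traffic [16], Wald's identity gives $E(-y_q)\le E(-y_{q+1})=e^{f\Delta}/f$. Whatever the traveler knows,

$$ET\ge(N-1)(w+\Delta)-e^{f\Delta}/f. \tag{6}$$

Take $w=1$ and $\Delta=\kappa-1$. Let $N\to\infty$, and then $f\to\infty$ and $\varepsilon\to0$. The ratio of the bounds (6) and (5) tends to $\kappa$.

*Network B.* There are nodes $o=h_N,\dots,h_0$ and $r$, with a walk link of time $\varepsilon$ from $h_0$ to $r$. For each $k\ge1$ add the following:

- $K$ lines $(h_k,z_{kp},h_{k-1})$, $p=1,\dots,K$, each of frequency 1 and with segment times 1 and $\varepsilon$;
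- a walk link of time $1/\kappa$ from $h_k$ to each $z_{kp}$;
- a direct line from $h_k$ to $r$, of frequency $1/k$ and time $\varepsilon$.

The stretch is $\kappa$. The vector with value $k$ at $h_k$ and at each $z_{kp}$ satisfies (2), so $u\ge N$.

Consider this policy at $h_k$. Wait for the first vehicle of the $K$ lines and let it go. Wait $\alpha=1-1/\kappa$ longer, and board the direct line if it comes during that time. Otherwise walk to the next stop of the vehicle that was let go, arriving just as it does, and ride it to $h_{k-1}$.

Put $b=1+\varepsilon+1/K$. The expected time $E_k$ from $h_k$ satisfies $E_0\le b$ and

$$E_k\le b+e^{-\alpha/k}E_{k-1}\le b+\frac{k}{k+\alpha}E_{k-1}.$$

By induction, $E_k\le b\big(1+k/(1+\alpha)\big)$. So $V/u$ comes arbitrarily close to $1/(2-1/\kappa)$.

*The two together.* Change the unit of time in B so that its origin label slightly exceeds that of A. Identify the two destinations, and join a new origin to the two old ones by equal, very short walk links. The stretch is still $\kappa$. Every model strategy enters A, whereas a policy may enter B. Thus $S/V$ comes arbitrarily close to $\kappa(2-1/\kappa)=2\kappa-1$. □

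## 5. The Algorithm

The bound $V\ge u/2$ holds for every stretch. The model strategy, however, can fail badly when the stretch is large.

**Proposition 6:** *There are networks with two Poisson lines and fixed running times in which $u=2$ and $V\le3$, but $S=\Omega(n)$.*

**Proof:** Let $N\ge2$ and $\varepsilon=1/(3N)$. Line 1 visits $o=a_1,b_1,\dots,a_N,b_N$, and line 2 visits $a_1,e_1,\dots,a_N,e_N$. Both have frequency 1. Segments that leave a node $a_k$ take time $\varepsilon$, and the others take $2-\varepsilon$. The walk links are:

- $(b_k,a_{k+1})$, of time $\varepsilon$;
- $(b_N,r)$, of time $1+\varepsilon$;
- $(e_k,r)$, of time $x_k=3\varepsilon(N+1-k)$.

The values $1+x_k$ at $a_k$, $1+x_k-2\varepsilon$ at $b_k$, and $x_k$ at $e_k$ satisfy (2) with a tight inequality at every node. They are therefore the labels, and $u=2$. We have $m_1(a_k)=\varepsilon$ and $m_2(a_k)=1-\varepsilon$. So the model strategy boards either line at $a_k$, rides one segment, and walks.

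With probability $e^{-5}(1-e^{-1})$, line 2 has no dispatch in $[-2,1]$, while line 1 has none in $[-2,0]$ and at least one in $(0,1]$. The traveler then boards the same vehicle of line 1 at every $a_k$, and $T\ge2(N-1)$. In contrast, waiting for line 2 at $a_1$ costs $2+\varepsilon$ on average. □

The remedy is to give every node a deadline, and to accept a vehicle only if it is early enough to meet the next deadline. For $n\ge3$ the algorithm is as follows.

**Part 1: Compute the Labels**

1.1 Find the $u_i$, the $m_l(i)$ and a model strategy by the algorithm of [14].

**Part 2: Travel with Deadlines**

2.1 (Initialization) Set $s:=0$ and $C:=\ln n+\ln\ln n$.

2.2 (Deadlines) Set $\sigma_i:=s+C(u-u_i)$ for all $i$.

2.3 (Round) Repeat the following at the current node $i$.

- If $i=r$, stop.
- If the model strategy walks, take its walk link.
- Otherwise board the first vehicle of an attractive line $l$ that calls no later than $\sigma_i+C\,m_l(i)$, and ride to its prescribed exit.
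- If no such vehicle comes, stay at $i$ until time $s+Cu$ and go to 2.4.

2.4 (Restart) Set $s:=s+Cu$, then $C:=C+1$, and go to 2.2.

The traveler needs a watch, but no record of the vehicles he has seen. The analysis needs much less than Poisson dispatching. We assume only that for every stop $i$, every fixed time $t$ and all $x_l\ge0$,

$$\Pr\big[\text{no line } l \text{ serving } i \text{ calls there during }(t,t+x_l]\big]\le\exp\Big(-\sum_{l\text{ serving }i} f_lx_l\Big). \tag{7}$$

This holds for independent Poisson lines. It also holds for lines with regular headways $1/f_l$, fixed running times and independent uniform phases, because $(1-fx)^+\le e^{-fx}$.

**Proposition 7:** *Let $n\ge 3$. Suppose that (7) holds and that no segment takes more than $\ln n$ times its nominal time. Then, whatever the dependence between stops, the algorithm satisfies*

$$ET\le(\ln n+\ln\ln n+5)\,u .$$

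*If in addition the vehicles follow the Poisson model of Section 3, then $ET\le2(\ln n+\ln\ln n+5)V$.*

**Proof:** We first show that in each round the traveler is at every decision node $i$ of his trip by time $\sigma_i$. This holds at the start of the round, since $u_i\le u$. A tight walk preserves it, since $C\ge1$. An accepted ride from $i$ to $j$ ends by

$$\sigma_i+C\,m_l(i)+C\,t_l(i,j)=\sigma_j .$$

The round ends at $\sigma_r=s+Cu$. It can fail only if, at some stop $i$ where the strategy waits, no attractive line $l$ calls during $(\sigma_i,\sigma_i+Cm_l(i)]$.

In round $k$ the values of $s$ and of $C=C_k=C_1+k-1$ are not random, so neither are these intervals. By (7) and $\sum_l f_lm_l(i)=1$, the probability that such a stop exists is at most $ne^{-C_k}$. This also bounds the probability that round $k+1$ is needed. Therefore

$$\frac{ET}{u}\le C_1+\sum_{k\ge1}C_{k+1}\,ne^{-C_k}
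= C_1+\frac1{\ln n}\sum_{k\ge1}(C_1+k)e^{1-k}
\le C_1+\frac{1.6\,C_1+2.6}{\ln n}.$$

Since $C_1\le1.4\ln n$ and $\ln n\ge1$, the last fraction is less than 5. The second claim follows from Proposition 2. □

**Proposition 8:** *For every even $n\ge4$ there is a network with $n$ nodes, one Poisson line and fixed running times in which $ET\ge(\ln n-3)u$, even for a traveler who knows the whole timetable.*

**Proof:** In network A take $N=n/2$, $f=1$, $\Delta=\ln N$ and $w=\varepsilon$. By (5) and (6),

$$u\le N(1+2\varepsilon),\qquad ET\ge N(\ln N-1-1/e).$$

Since $\ln2+1+1/e<3$, a small $\varepsilon$ gives the claim. □

Thus, with Poisson dispatching and fixed running times, the supremum of $V/u$ over networks with at most $n$ nodes is $(1+o(1))\ln n$.

## 6. Complexity and Model Extensions

For $\kappa=1$ the algorithm of [14] finds the true optimum. Any allowance for overtaking makes the exact problem hard.

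**Proposition 9:** *Fix $\kappa_0>1$. For networks with Poisson dispatching, fixed running times and stretch at most $\kappa_0$, it is NP-hard to compute $V$ to within some inverse polynomial additive error.*

**Proof:** Take a 3-CNF formula with $M$ clauses, each on distinct variables, and with $P$ variables, of which the last occurs in no clause. Put

$$L=\Big\lceil \frac{P}{\kappa_0-1}\Big\rceil,\qquad B=(P+2)L+P,\qquad \theta=\frac1{8M^2P^3},\qquad Q=P^2+1,$$

and for $1\le j\le P$ put $a_j=P-j+\frac12$ and $\gamma_j=\frac12(P+j-\frac12)$. Choose $\delta$, the reciprocal of a polynomially bounded integer, such that

$$\delta Q(B+1)\le1,\qquad \beta:=\delta^2(Q^2P^3+P^2)\le\delta\theta/16 .$$

*The network.* Level 0 consists of $o$. Level $j$, for $1\le j\le P$, has one node for each literal of variable $j$. Level $P+1$ has $\delta^{-2}$ nodes $z_q$, and level $P+2$ consists of $r$. Walk links of time $L$ join every node to every node of the next level, except that none enters $r$. There are three kinds of lines:

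- For each $q$, a *carrier* $(o,z_q,r)$ has frequency $\delta^2$ and segment times $(P+1)L+P$ and $L$.
- From each literal of level $j$, a *direct line* to $r$ has frequency $\delta a_j$ and time $(P+2-j)L+P-\gamma_j$.
- For each clause, a *clause line* of frequency $\delta\theta$ runs through the literals of the clause, in order of level, to $r$. A vehicle that reaches $r$ at time $B-1+s$ calls at its literal of level $j$ at time $jL+j-1+s$.

A walk or ride that climbs $e$ levels takes between $eL$ and $eL+P$. So the stretch is at most $\kappa_0$. The direct and clause lines have total frequency at most $\delta Q$.

*Waiting for a carrier.* A traveler who leaves $o$ before any carrier has called must meet a vehicle elsewhere. By Proposition 1, he expects to wait at least $1/(\delta Q)\ge B+1$. Awaiting the first carrier and riding it costs $B+1$. We may therefore restrict attention to policies that stay at $o$ until the first carrier calls. This takes mean time 1, and we restart the clock at that moment. The carrier then reaches $r$ at time $B$, and no trip can end before $B-P$.

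Call a vehicle *useful* if it reaches $r$ during $[B-P,B)$. Its *saving* is $B$ minus its arrival time. A traveler at level $j$ at time $jL+x$ has used *slack* $x$, and slack never decreases.

A *schedule* specifies, for almost every $x\in[0,P]$, at most one literal at which to wait with slack $x$. It uses at most one literal of each level. Let $j(x)$ be the level used at $x$. The expected total saving of the useful vehicles met on a schedule is $\delta J$, where

$$J=\int a_{j(x)}\big(\gamma_{j(x)}-x\big)^+dx+\theta\sum_{\text{clauses }c}\ \int_{A_c}(1-s)^+\,ds . \tag{8}$$

Here $A_c$ is the set of values $x-j(x)+1$ for which the schedule is at a literal of $c$.

*An upper bound on the saving.* Given a policy, consider its trip when all useful vehicles are deleted. This trip defines a schedule that is independent of the useful direct and clause vehicles. The real trip agrees with it until a useful vehicle is met.

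The number of useful direct and clause vehicles is Poisson with mean $\mu\le\delta QP$. It exceeds one with probability at most $\mu^2$. A useful carrier was dispatched before the trip began and can be met only at a node $z_q$. The traveler visits at most one such node and chooses it without having seen those carriers, so he meets one with probability at most $\delta^2P$.

Outside these two events, any saving comes from a vehicle met on the schedule. Savings never exceed $P$. Hence

$$V\ge1+B-\delta\sup J-\beta .$$

*A policy from an assignment.* Given a truth assignment, spend the slack $[j-1,j]$ at the true literal of level $j$. Board the first useful vehicle met at a literal and ride it to $r$. If there is none, rejoin the first carrier at its node $z_q$. The event that exactly one useful direct or clause vehicle exists contributes an expected saving of $\delta Je^{-\mu}$. Since $\delta J\le\mu P$, this schedule gives

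$$V\le1+B-\delta J+\beta .$$

*The gap.* Appendix A gives an explicit rational number $J_1$ with two properties. The schedule of a satisfying assignment has $J=J_1$. If the formula is unsatisfiable, every schedule has $J\le J_1-\theta/4$. The values of $V$ in the two cases are thus separated by $\delta\theta/4-2\beta\ge\delta\theta/8$. □

The other service pattern considered in Section 4 of [14] has constant headways. Proposition 7 still bounds $V$ from above in that case. But one sighting now reveals the whole timetable of a line, and this changes the problem completely.

**Proposition 10:** *Suppose that running times are fixed and that every line has headway 1 and an independent uniform phase, unknown to the traveler. For every $\eta>0$, with no limit on the stretch, it is NP-hard to approximate $V$ within a factor $n^{1/2-\eta}$.*

**Proof:** Take a 3-CNF formula with $P$ variables and $M$ clauses, and an integer $k$. Walk links lead from $o$ through $P$ levels of literal nodes, as above, to a node $y_0$. Then come $kM$ *tests*, $k$ for each clause. Test $t$ leads from $y_{t-1}$ to $y_t$, and $y_{kM}=r$.

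For each literal of its clause, test $t$ has $k$ stops $z$. Each is entered by a walk link from $y_{t-1}$ and is served by a line of its own. This line runs from the literal's node to $z$ in time $k$, and on to $y_t$. All walk links and all final segments take time $1/(P+1+2kM)$. The network has $O(P+k^2M)$ nodes.

If the formula is satisfiable, the traveler waits one time unit at each true literal and learns the phases of all its lines. In each test he chooses, among the $k$ stops of a true literal, the one where his wait is shortest. Its mean is $1/(k+1)$, so $V\le P+M+1$.

Suppose the formula is unsatisfiable. Boarding at a literal node costs at least $k$. A traveler who does not do so reaches $y_0$ having visited one literal of each variable, and some clause contains none of these literals. In each of the $k$ tests of that clause he must commit to a line he has never seen, and his mean wait is $1/2$. Hence $V\ge k/2$.

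Taking $k$ to be a sufficiently high fixed power of $P+M$ proves the claim. □

In these networks $u\ge kM$. So Proposition 2 does not extend to regular headways with any constant independent of the stretch.

## 7. Conclusions

For uncongested networks with Poisson dispatching, the worst-case error of the optimal strategy model is governed by overtaking. At stretch 1 the model is exact, and memory is of no use. At stretch $\kappa$, the ratio of the true optimum to the prediction lies between $1/(2-1/\kappa)$ and $\kappa$, and both ends can be approached. With fixed running times, the labels alone yield a policy within $O(\log n)$ of the true optimum on every network. The dual variables $m_l(i)$ acquire two meanings: they bound the value of seeing a vehicle, and they fix how long its line should remain acceptable.

The lower bound on $V$ assumes that the traveler observes only the stop where he is. It does not cover real-time information about the whole network, and none of the results treats vehicle capacity. We also leave open whether $V$ can be approximated within a constant factor under Poisson dispatching with unlimited stretch. By Proposition 8, such a result would need a stronger lower bound than the labels provide.

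## Appendix A. The Value of a Schedule

Put

$$\psi_j(x)=a_j(\gamma_j-x)=\tfrac12\Big[(P-x)^2-\big(x-j+\tfrac12\big)^2\Big].$$

On $[j-1,j]$ the largest of these functions is $\psi_j$. Let

$$J_0=\int_0^P\max_j\psi_j(x)^+\,dx,\qquad J_1=J_0+\theta M/2 .$$

Both numbers are rational and computable in polynomial time. The schedule of a satisfying assignment has $A_c=[0,1]$ for every clause, up to endpoints. So (8) gives $J=J_1$.

Now let the formula be unsatisfiable, and take any schedule. The first term of (8) is at most $J_0$. The literals used satisfy at most $M-1$ clauses, so the values $s\ge0$ contribute at most $\theta(M-1)/2$ to the second term.

Negative values of $s$ arise where $y=j(x)-1-x>0$. They contribute at most $\theta MP$ per unit of such $x$. At such a point, $x\in[j'-1,j']$ for some $j'<j(x)$, and

$$\psi_{j'}(x)\ge\tfrac38,\qquad \psi_{j'}(x)-\psi_{j(x)}(x)\ge\tfrac12\Big[\big(y+\tfrac12\big)^2-\tfrac14\Big]\ge\tfrac y2 .$$

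The first integrand of (8) therefore falls short of its maximum by at least $\min(3/8,\,y/2)$. Since $\theta MP\le3/8$, a net gain requires $y<2\theta MP$. The set of such $x$ has measure at most $2\theta MP^2$. The total net gain is at most $2\theta^2M^2P^3=\theta/4$, and hence

$$J\le J_0+\theta(M-1)/2+\theta/4=J_1-\theta/4 .$$
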